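\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,geometry,enumitem,appendix,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\vth}{\bm{\theta}}
\newcommand{\vbeta}{\bm{\beta}}
\newcommand{\vs}{\bm{\varsigma}}
\newcommand{\Ht}{\tilde{\bm{H}}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}

\begin{document}

\begin{frontmatter}

\title{A short proof of consistency for detecting spatiotemporal changes with penalized Poisson regression models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Counts recorded over space and time often shift suddenly at regional boundaries and at particular dates. Zhang, Wang, Zhang and Zhang (2024) estimate both kinds of change by a Poisson likelihood with two concave fusion penalties, one of them placed on an adaptive spanning tree, and they prove a consistency and sparsity theorem for this method. A short, self-contained proof of that theorem is given here. The objective function is minimized over a small $\ell_1$ ball around the true parameter. One derivative shows that the minimizer is sparse, and one Taylor inequality gives its rate and places it inside the ball. Neither Karush--Kuhn--Tucker conditions nor exponential tail bounds are needed. The same argument gives local uniqueness and removes a logarithmic factor from the condition on the tuning parameters.
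\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{Sec:intro}

Disease registries report case counts for a collection of regions over many periods. Two natural questions about such data are which regions behave alike and when the overall level changes. Fusion penalties turn both into questions of sparsity. \citet{harchaoui} penalized successive differences in time to find change points. \citet{lisang} penalized differences along a minimum spanning tree (MST) to find spatial clusters, and \citet{zlz} built the tree from preliminary estimates of the coefficients. \citet{src} combined a temporal and a spatial penalty in a Poisson regression model with covariates, using the minimax concave penalty (MCP) of \citet{mcp}. Their Theorem 1 provides a sparse and consistent strict local minimizer for a given tree. Their main result, Theorem 2, carries this over to a tree rebuilt from a first fit.

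Results of this kind are usually proved in one of two ways. The first starts in the full parameter space. \citet{fanli} found a consistent local solution in a Euclidean ball and then obtained sparsity from the signs of partial derivatives. \citet{fanpeng} allowed the dimension to grow, provided that its fifth power is of smaller order than the sample size and the full information matrix is well conditioned. \citet{das} recently used a Frobenius ball in a similar way for covariance estimation. In the spatiotemporal model, however, the dimension is proportional to the sample size, and the design columns of neighboring time points are nearly identical.

The second way starts from the oracle estimator, which is fitted on the true support. One derives its rate, bounds the score at this estimator in all remaining coordinates, and then certifies it as a solution in the full space. \citet{fanlv} did this for generalized linear models, and \citet{kwonkim} for general likelihoods. Short versions of the last step, based on convexity of the loss, appear in \citet{fxz} for fixed points of a reweighting algorithm and in \citet{shinpark} for least squares. The proof of \citet{src} follows \citet{fanlv}. It uses a lemma with ten first and second order optimality conditions, the Hessian of the group penalty, an exponential inequality with a union bound over time, and a second order expansion of the score. For the MST it refers to \citet{zlz}.

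In this work, we give a proof that needs none of these steps. We minimize the objective function over an $\ell_1$ ball, and we prove sparsity before consistency. On this ball the gradient of the loss is uniformly smaller than the slope of the penalty near zero, whatever the dimension. Every local minimizer in the ball is therefore sparse, and what remains is a strictly convex problem of bounded dimension. The ingredients are classical. The derivative argument is that of Lemma 1 in \citet{fanli}. Localization in $\ell_1$ is familiar from \citet{vdg}, and \citet{lohwainwright} imposed an $\ell_1$ constraint on nonconvex penalized problems. The scores of a fused model are partial sums, as used for example by \citet{rojas}, so Kolmogorov's inequality controls all of them at once. Our contribution is the way these ingredients are arranged.

Section \ref{Sec:model} recalls the model and the adaptive tree. Section \ref{Sec:theory} states the theorems and relates them to the original statements, and Section \ref{Sec:conclusion} closes with a discussion. Complete proofs are in the Appendix.

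\section{Methodology}
\label{Sec:model}

The model in Section \ref{subsec:model} and the procedure in Section \ref{subsec:tree} are those of \citet{src}.

\subsection{Statistical Model}
\label{subsec:model}

For locations $i=1,\dots,N$ and times $t=1,\dots,T$, the counts $y_{it}$ are independent Poisson variables with means
\[
n_{it}\exp\left(\bm{z}_{it}^\top\bm{\alpha}+\bm{x}_{it}^\top\vbeta_i+\eta_t\right),\qquad \eta_1=0 .
\]
The population sizes $n_{it}$ and the covariates $\bm{z}_{it}\in\mathbb{R}^q$ and $\bm{x}_{it}\in\mathbb{R}^p$ are nonrandom. Write $N_0=NT$, and let $\bm{\alpha}^0,\vbeta^0,\bm{\eta}^0$ be the true values. The locations fall into $K$ clusters according to the value of $\vbeta_i^0$, and $\eta^0_t\neq\eta^0_{t-1}$ at $J$ change points.

The locations are the vertices of a connected graph $\Gc$ with edge set $\Ec_0$. Given a spanning tree $\Tc$ of $\Gc$, put $\vs_1=N^{-1/2}\sum_i\vbeta_i$, and let $\vs_2,\dots,\vs_N$ be the differences $\vbeta_i-\vbeta_{i'}$ along the edges of $\Tc$. Thus $\vs=(\Ht\otimes\bm{I}_p)\vbeta$, where $\Ht$ is an invertible $N\times N$ matrix that depends only on $\Tc$. Put $\xi_t=\eta_t-\eta_{t-1}$ for $t\ge2$. In the coordinates $\vth=(\bm{\alpha},\bm{\xi},\vs)$, the mean of $y_{it}$ is $\mu_{it}(\vth)=n_{it}\exp(\bm{v}_{it}^\top\vth)$, where
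\begin{equation}
\label{Eq:rows}
\bm{v}_{it}=\Big(\bm{z}_{it};\quad 1\{t\ge k\},\ k=2,\dots,T;\quad (\Ht^{-1})_{ij}\,\bm{x}_{it},\ j=1,\dots,N\Big).
\end{equation}
The loss and the objective function are
\begin{align*}
l(\vth)&=\frac1{N_0}\sum_{i,t}\left[\mu_{it}(\vth)-y_{it}\bm{v}_{it}^\top\vth\right],\\
Q(\vth)&=l(\vth)+\sum_{t=2}^T\Pc_{\gamma_1}(|\xi_t|,\lambda_1)+\sum_{i=2}^N\Pc_{\gamma_2}(\|\vs_i\|,\lambda_2).
\end{align*}
Here $\|\cdot\|$ is the Euclidean norm (the spectral norm for matrices), $\gamma_1,\gamma_2>0$ are constants, and $\Pc_\gamma(a,\lambda)=\int_0^a(\lambda-\tau/\gamma)_+\,d\tau$ is the MCP. Apart from continuity, we use only two of its properties, which are among those singled out by \citet{fxz}:
\begin{equation}
\label{Eq:pen}
\Pc'_\gamma(a,\lambda)\ge\lambda/2\ \text{ for } 0<a\le\gamma\lambda/2,\qquad \Pc_\gamma(a,\lambda)\ \text{ is constant for } a\ge\gamma\lambda .
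\end{equation}

\subsection{Adaptive spanning tree}
\label{subsec:tree}

A first fit on an initial tree $\Tc$ gives $\hat\vbeta=(\Ht^{-1}\otimes\bm{I}_p)\hat\vs$ and the edge weights
\begin{equation}
\label{Eq:weight}
w_e=\|\hat\vbeta_i-\hat\vbeta_{i'}\|,\qquad e=(i,i')\in\Ec_0 .
\end{equation}
The adaptive tree $\Tc^*$ is an MST of $\Gc$ for these weights, with ties broken in any way. The model is then fitted again on $\Tc^*$. A star marks every object defined with $\Tc^*$ in place of $\Tc$, so the second objective function is $Q^*$.

\section{Theoretical properties}
\label{Sec:theory}

We treat a given tree first and the adaptive tree afterwards. Throughout, $T\to\infty$ while $p$, $q$, $N$ and $J$ are fixed. The true values may depend on $T$. The graph, the initial tree and the partition into clusters are held fixed, which loses nothing since there are finitely many choices. We write $a_T\ll b_T$ if $a_T/b_T\to0$.

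Let $\vth_0=(\bm{\alpha}^0,\bm{\xi}^0,\vs^0)$ be the true parameter in the coordinates of $\Tc$. Its supports are $\Sc_T=\{t:\xi^0_t\ne0\}$ and $\Sc_N=\{i\ge2:\vs_i^0\ne\bm0\}$, and those of an estimate are $\hat\Sc_T$ and $\hat\Sc_N$. Split $\vth=(\vth_1,\vth_2)$, where $\vth_1$ collects $\bm\alpha$, $\vs_1$ and the blocks $\xi_t$ and $\vs_i$ indexed by $\Sc_T$ and $\Sc_N$. Then $\vth_0=(\vth_{1,0},\bm0)$, and the dimension $s$ of $\vth_1$ is at most $q+Np+J$. Let $\mathbb{U}$ be the matrix with rows $\bm{v}_{it}^\top$, and let $\mathbb{U}_1$ consist of its columns for $\vth_1$.

For an edge $e=(i,i')$, put $w_e^0=\|\vbeta_i^0-\vbeta_{i'}^0\|$. The signal $d$ is half the smallest nonzero value among the $|\xi_t^0|$ and the $w_e^0$ with $e$ in $\Tc$, and $d=\infty$ if there is none. Define $d_\Gc\le d$ in the same way with $e$ ranging over $\Ec_0$. We call a spanning tree \emph{compatible} if each cluster induces a connected subgraph of it.

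The conditions are the following.
\begin{enumerate}[label={(C\arabic*)}]
\item The entries of $\bm{x}_{it}$ and $\bm{z}_{it}$ are uniformly bounded, and the smallest eigenvalue of $\mathbb{U}_1^\top\mathbb{U}_1/N_0$ is at least a constant $c_1>0$.
\item There are constants $0<M_1<M_2$ with $M_1\le\mu_{it}(\vth_0)\le M_2$ for all $i$ and $t$.
\item $N_0^{-1/2}\ll\lambda_j\ll d$ for $j=1,2$.
\item Each cluster induces a connected subgraph of $\Gc$.
\end{enumerate}

Conditions (C1) and (C4) are those of \citet{src}, and the other two are weaker than theirs. They require (C2) on a whole neighborhood of $\vth_{1,0}$, and their (C3) implies $\lambda_j\gg\sqrt{\log N_0/N_0}$. By (C1) and \eqref{Eq:rows}, there is a constant $M_0$ with $\|\bm{v}_{it}\|_\infty\le M_0$ for all $i$, $t$ and $T$.

Under (C3) we can choose a radius $r$ with
\begin{equation}
\label{Eq:radius}
N_0^{-1/2}\ll r\ll\min(1,\lambda_1,\lambda_2),
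\end{equation}
for instance the geometric mean of the two sides. Let $\hat\vth$ be a minimizer of the continuous function $Q$ over the compact ball
\[
\Bc=\{\vth:\|\vth-\vth_0\|_1\le r\}.
\]
The result for a given tree is proved in Appendix \ref{subsec:thm1}.

\begin{thm}
\label{thm1}
Under (C1)--(C3), the following hold with probability tending to 1. The point $\hat\vth$ is a strict local minimizer of $Q$ on the whole parameter space, no other local minimizer lies in $\Bc$, and
\[
\hat\vth_2=\bm0,\qquad \hat\Sc_N=\Sc_N,\qquad \hat\Sc_T=\Sc_T .
\]
Moreover, $\|\hat\vth_1-\vth_{1,0}\|=O_P(\sqrt{s/N_0})$.
\end{thm}

\begin{rem}
This contains Theorem 1 of \citet{src}. Any local minimizer with the sparsity and rate asserted there is within $O_P(s/\sqrt{N_0})=o_P(r)$ of $\vth_0$ in the $\ell_1$ norm. It therefore equals $\hat\vth$ with probability tending to 1, so the two theorems concern the same estimator.
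\end{rem}

Now compute the weights \eqref{Eq:weight} from $\hat\vth$, and let $\hat\vth^*$ minimize $Q^*$ over the $\ell_1$ ball $\Bc^*$ of radius $r$ around $\vth_0^*$. The main theorem is proved in Appendix \ref{subsec:thm2}. Condition (C1) is assumed for the initial tree only.

\begin{thm}
\label{thm2}
Under (C1)--(C4), with $d_\Gc$ as the signal in (C3), the following hold with probability tending to 1. The tree $\Tc^*$ is compatible, $\hat\vth^*$ is a strict local minimizer of $Q^*$ on the whole parameter space, no other local minimizer lies in $\Bc^*$, and
\[
\hat\vth^*_2=\bm0,\qquad \hat\Sc^*_N=\Sc^*_N,\qquad \hat\Sc^*_T=\Sc_T .
\]
Moreover, $\|\hat\vth^*_1-\vth^*_{1,0}\|=O_P(\sqrt{s/N_0})$.
\end{thm}

\begin{rem}
\label{rem:signal}
The signal in \citet{src} is defined for the tree being fitted, and their Theorem 2 involves fits on both $\Tc$ and $\Tc^*$. Using $d_\Gc$ is the same as requiring (C3) for these two trees, because the proof shows that $d_\Gc\le d^*\le d_\Gc+O(r)$. If $\vbeta^0$ does not vary with $T$, then $d_\Gc$ is at least a constant multiple of $d$, and (C3) for the initial tree is already enough.
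\end{rem}

\begin{rem}
\label{rem:local}
The original Theorem 2 is deduced from the original Theorem 1, so it too concerns a local minimizer near the truth. This is the only possible reading, because change points cannot be located exactly when $N$ is fixed \citep[compare][]{hinkley}. To see this, take $n_{it}=x_{it}=1$, $z_{it}=(-1)^t$, $\alpha^0=\beta_i^0=0$ and $\eta^0_t=1\{t\ge k\}\log2$, and call the law of the data $P_k$. For $k=\lfloor T/2\rfloor$ and $\lambda_1=\lambda_2=N_0^{-1/4}$, both $P_k$ and $P_{k+1}$ satisfy the conditions, also in their original form. Since $dP_{k+1}/dP_k=\prod_i(e\,2^{-y_{ik}})\le e^N$, any set $\tilde\Sc$ computed from the data alone satisfies
\[
P_{k+1}\big(\tilde\Sc=\{k+1\}\big)\le e^N P_k\big(\tilde\Sc\ne\{k\}\big).
\]
Hence no such rule, global minimization included, recovers $\Sc_T$ with probability tending to 1 under both laws.
\end{rem}

The estimated clusters are the components of $\Tc^*$ left after deleting the edges indexed by $\hat\Sc_N^*$. Let $\hat K$ be their number, and let $\hat J=|\hat\Sc_T^*|$. Deleting from a compatible tree the edges that join different clusters leaves exactly the clusters. Theorem \ref{thm2} thus gives the corollary of \citet{src}.

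\begin{cor}
Under the conditions of Theorem \ref{thm2}, with probability tending to 1 the estimated clusters are the true ones, $\hat K=K$ and $\hat J=J$.
\end{cor}

\section{Conclusion and discussions}
\label{Sec:conclusion}

We have proved the consistency theorem of \citet{src} with one minimization per tree. Two choices make the proof short. The first is the $\ell_1$ ball, on which each $\eta_t$ moves by at most $r$. On a Euclidean ball of the same radius, $\eta_T$ could move by $r\sqrt{T-1}\to\infty$. The second is the order of the steps. Once sparsity is known, curvature is needed only in the $s$ directions covered by (C1). Local optimality then needs no separate certificate, since the estimator minimizes $Q$ over a ball of full dimension and lies in its interior.

The Poisson law enters only through the means and a bound on the variances, so the theorems also hold for independent overdispersed counts with bounded variances. They hold for the SCAD penalty of \citet{fanli} as well, since it satisfies \eqref{Eq:pen}. Like the original theorems, they do not say which local minimizer an algorithm returns. By Remark \ref{rem:local}, such a result would have to allow some error in the positions of the change points.

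\begin{appendices}
\section*{Appendix}

\section{Lemmas}

The first lemma bounds the score, and the second is a deterministic fact about the MST. The only outside result we use is Kolmogorov's inequality \citep[Theorem 22.4]{billingsley}: if $X_1,\dots,X_n$ are independent with mean zero and finite variances, then for $a>0$,
\[
P\Big(\max_{k\le n}|X_1+\dots+X_k|\ge a\Big)\le a^{-2}\sum_{j=1}^n\operatorname{Var}(X_j).
\]
The case $n=1$ is Chebyshev's inequality.

\subsection{Lemma 1}

\begin{lem}
\label{lem1}
Under (C1) and (C2), $R:=\|\nabla l(\vth_0)\|_\infty=O_P(N_0^{-1/2})$.
\end{lem}

\begin{proof}
We have $-N_0\nabla l(\vth_0)=\sum_{i,t}\varepsilon_{it}\bm{v}_{it}$, where the $\varepsilon_{it}=y_{it}-\mu_{it}(\vth_0)$ are independent with mean zero and variance at most $M_2$. The coordinate for $\xi_k$ is $\sum_{t\ge k}\sum_i\varepsilon_{it}$. These coordinates are partial sums of one independent sequence, read backwards in time, with total variance at most $M_2N_0$. Each of the other $q+Np$ coordinates has variance at most $M_0^2M_2N_0$. Kolmogorov's and Chebyshev's inequalities give
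\[
P\big(R\ge aN_0^{-1/2}\big)\le a^{-2}M_2\left[1+(q+Np)M_0^2\right],\qquad a>0.\qedhere
\]
\end{proof}

\subsection{Lemma 2}

Lemma \ref{lem2} is a deterministic form of the tree lemmas in \citet{zlz} and \citet{src}. Its proof is the usual exchange argument for minimum spanning trees.

\begin{lem}
\label{lem2}
Let $\delta=\max_{e\in\Ec_0}|w_e-w_e^0|$. If (C4) holds and $\delta<d_\Gc$, then $\Tc^*$ is compatible and $d_\Gc\le d^*\le d_\Gc+\delta$.
\end{lem}

\begin{proof}
Let $e\in\Ec_0$, and let $f$ be any edge on the path in $\Tc^*$ between the endpoints of $e$. Exchanging $f$ for $e$ gives a spanning tree, so $w_f\le w_e$, and hence
\begin{equation}
\label{Eq:exchange}
w_f^0\le w_e^0+2\delta .
\end{equation}
If $e$ lies within a cluster, then $w_f^0\le2\delta<2d_\Gc$. This forces $w_f^0=0$, so the path stays in that cluster. By (C4), any two locations of a cluster are linked by a chain of such edges $e$. Thus $\Tc^*$ is compatible.

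If $e$ joins two clusters, then so does some $f$ on its path, and \eqref{Eq:exchange} gives $d^*\le d_\Gc+\delta$. The bound $d_\Gc\le d^*$ holds by definition.
\end{proof}

\section{Theorems}

\subsection{Proof of Theorem 1}
\label{subsec:thm1}

\begin{proof}
Let $T$ be large, and put $\lambda_0=\min(\lambda_1,\lambda_2)$, $L=2M_2M_0^2$ and $m=c_1M_1/2$. On $\Bc$ we have $|\bm{v}_{it}^\top(\vth-\vth_0)|\le M_0r\le\log2$, so $M_1/2\le\mu_{it}(\vth)\le2M_2$. The Hessian $\nabla^2l(\vth)=N_0^{-1}\sum_{i,t}\mu_{it}(\vth)\bm{v}_{it}\bm{v}_{it}^\top$ therefore has entries at most $L$ in absolute value. By the mean value theorem and (C1), for all $\vth\in\Bc$,
\begin{equation}
\label{Eq:bounds}
\|\nabla l(\vth)\|_\infty\le R+Lr,\qquad \nabla^2_{\vth_1}l(\vth)\succeq m\bm{I}_s .
\end{equation}
We work on the event
\begin{equation}
\label{Eq:event}
R+Lr<\frac{\lambda_0}{2\sqrt p},\qquad \frac{2sR}{m}<r,
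\end{equation}
whose probability tends to 1 by Lemma \ref{lem1} and \eqref{Eq:radius}.

\paragraph{Step 1: Sparsity}
Take $\vth\in\Bc$ with $\vth_2\ne\bm0$. The point $(\vth_1,a\vth_2)$ lies in $\Bc$ for $0<a\le1$. Each block $\bm{b}$ of $\vth_2$, whether a $\xi_t$ or a $\vs_i$, has at most $p$ entries and norm at most $r\ll\lambda_0$. By \eqref{Eq:pen}, the penalty on $a\bm{b}$ has derivative in $a$ at least $\lambda_0\|\bm{b}\|/2\ge\lambda_0\|\bm{b}\|_1/(2\sqrt p)$. Summing over the blocks and using \eqref{Eq:bounds} and \eqref{Eq:event},
\[
\frac{d}{da}Q(\vth_1,a\vth_2)\ge\Big(\frac{\lambda_0}{2\sqrt p}-R-Lr\Big)\|\vth_2\|_1>0 .
\]
So $Q$ strictly decreases as $a$ falls from 1. Hence every local minimizer of $Q$ restricted to $\Bc$, and in particular $\hat\vth$, lies in the convex set $\Bc_0=\{\vth\in\Bc:\vth_2=\bm0\}$.

\paragraph{Step 2: Consistency}
Everywhere on $\Bc$, the blocks indexed by $\Sc_T$ and $\Sc_N$ have norm at least $2d-r>\max(\gamma_1\lambda_1,\gamma_2\lambda_2)$, by (C3). They are thus nonzero, which gives $\hat\Sc_T=\Sc_T$ and $\hat\Sc_N=\Sc_N$, and their penalties are constant by \eqref{Eq:pen}. On $\Bc_0$, therefore, $Q$ equals $l$ plus a constant and is strictly convex by \eqref{Eq:bounds}. Together with Step 1, this makes $\hat\vth$ the only local minimizer of $Q$ restricted to $\Bc$.

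The vector $\bm{h}=\hat\vth-\vth_0$ has at most $s$ nonzero entries, so $\|\bm{h}\|_1\le\sqrt s\|\bm{h}\|$. Since $\vth_0\in\Bc_0$, Taylor's formula and \eqref{Eq:bounds} give
\[
0\ge Q(\hat\vth)-Q(\vth_0)=l(\hat\vth)-l(\vth_0)\ge-R\sqrt s\,\|\bm{h}\|+\frac m2\|\bm{h}\|^2 .
\]
Hence $\|\bm{h}\|\le2\sqrt s\,R/m=O_P(\sqrt{s/N_0})$, and $\|\bm{h}\|_1\le2sR/m<r$. The unique minimizer of $Q$ over $\Bc$ is thus an interior point, so it is a strict local minimizer on the whole space.
\end{proof}

\subsection{Proof of Theorem 2}
\label{subsec:thm2}

\begin{proof}
Since $\hat\vth\in\Bc$, we have $\delta\le2\|\hat\vbeta-\vbeta^0\|\le2\|\Ht^{-1}\|\,r\ll d_\Gc$. By Lemma \ref{lem2}, for large $T$ the tree $\Tc^*$ is compatible, and $d_\Gc\le d^*\le d_\Gc+O(r)$ as stated in Remark \ref{rem:signal}.

Now fix a nonrandom compatible tree $\Tc'$, and mark its objects with a prime. It satisfies (C2), because the true means do not depend on the tree, and (C3), because $d'\ge d_\Gc$. For (C1), take any parameter whose $\Tc'$ coordinates satisfy $\vth'_2=\bm0$. Its $\bm\xi$ vanishes outside $\Sc_T$, and its $\vbeta$ is constant on each cluster by compatibility. Its $\Tc$ coordinates therefore satisfy $\vth_2=\bm0$. The linear predictors are the same in both coordinate systems, so
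\[
\frac{\|\mathbb{U}'_1\vth'_1\|^2}{N_0}=\frac{\|\mathbb{U}_1\vth_1\|^2}{N_0}\ge c_1\|\vth_1\|^2\ge\frac{c_1\|\vth'_1\|^2}{\max(1,\|\Ht'\Ht^{-1}\|^2)} .
\]
The last denominator does not depend on $T$, so (C1) holds for $\Tc'$.

Theorem \ref{thm1} thus applies to every compatible tree. These trees form a fixed finite set. With probability tending to 1, its conclusions hold for all of them simultaneously, and the largest of their estimation errors is $O_P(N_0^{-1/2})$. The conclusions therefore hold for $\Tc^*$, however it depends on the data.
\end{proof}

\end{appendices}

\end{document}
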